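# First-Order Logic on Higher-Order Nested Pushdown Trees via Quantifier Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested pushdown tree of level $n$ is the tree of runs of a level $n$ pushdown system (without collapse or $\varepsilon$-contraction), with jump edges linking each push of level $n$ to its matching pops. Kartzow proved that first-order model checking is decidable on levels 1 and 2. We give a short proof that works on every level. We describe the edges by two unary functions and eliminate quantifiers by counting preimages. What remains are monadic second-order properties of single configurations, which are decidable by the classical theorem on higher-order pushdown graphs. On level 1, the same argument and the context-free pumping lemma recover Kartzow's complexity bound: alternating doubly exponential time with linearly many alternations, and hence 2-EXPSPACE.

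## 1. Introduction

Pushdown systems are a standard model of recursive programs, and their configuration graphs have decidable monadic second-order (MSO) theories [Muller and Schupp 1985]. The same holds for higher-order pushdown systems, whose storage is a nested stack [Caucal 2002; Carayol and Wöhrle 2003].

To compare the situation before a call with the situation after its return, Alur et al. [2006] added *jump edges* to the tree of runs of a pushdown system. MSO is undecidable on the resulting *nested pushdown trees*. Kartzow [2009] showed that first-order (FO) model checking on them is in 2-EXPSPACE.

Kartzow [2011; 2013] then defined nested pushdown trees of every level $n$ and proved that FO model checking is decidable for $n\le 2$. His proof builds short answers for Duplicator in an Ehrenfeucht–Fraïssé game. It needs an analysis of loops, returns and milestones of level 2 stacks, a hierarchy of equivalences on words, several shrinking constructions, and separate strategies for local and global moves. Higher levels were left open, and we know of no later solution. His interpretation of these trees in collapsible pushdown graphs of level $n+1$ gives no shortcut, since FO is undecidable on such graphs from level 3 on [Broadbent 2012].

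In this paper we prove decidability for all $n$ by quantifier elimination (Theorem 7.1). We count witnesses instead of constructing short ones, so none of the constructions just listed is needed for decidability. The only external result in this proof is MSO decidability for higher-order pushdown graphs. We apply it to the graph of all stacks, which contains neither runs nor jump edges. For $n=1$ we also recover the complexity bound of Kartzow [2013], using the context-free pumping lemma in place of that result (Theorem 7.4).

Several ideas come from earlier work. Our function $c$ is essentially the inverse of an auxiliary relation of Kartzow [2013], and it corresponds to the caller modality of Alur et al. [2004]. Our spines play the role of Kartzow's chains of relevant ancestors, and Lemma 5.2(3) that of his triangle inequality. He also counts runs up to a threshold, and on level 1 he combines pumping with bounded quantifiers in the manner of Ferrante and Rackoff [1979]. Eliminating a quantifier by comparing the number of children of a node with the number of named children is a known technique for forests of bounded depth; see Dvořák et al. [2013]. We use no lemma from these works.

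**Outline.** Sections 2 and 3 contain the definitions and the idea of the proof. Section 4 shows how to count runs in MSO. Section 5 arranges the terms of a formula along a single chain, and Section 6 uses this chain to eliminate a quantifier. Section 7 gives the algorithms and Section 8 concludes.

## 2. Preliminaries and Basic Definitions

### 2.1 Higher-Order Pushdown Systems

Let $\Sigma$ be a finite alphabet with a bottom symbol $\bot$. A $0$-stack is a symbol, and a $k$-stack is a nonempty sequence of $(k-1)$-stacks, with its top at the right. Put $\bot_0=\bot$ and $\bot_k=[\bot_{k-1}]$. The operations on $n$-stacks are as follows.

- $\mathrm{push}_\sigma$, for $\sigma\ne\bot$, appends $\sigma$ to the topmost $1$-stack.
- $\mathrm{clone}_k$, for $2\le k\le n$, duplicates the last entry of the topmost $k$-stack.
- $\mathrm{pop}_k$, for $1\le k\le n$, removes the last entry of the topmost $k$-stack. It is undefined if this is the only entry.

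A *pushdown system of level $n$* ($n$-PS) is a tuple $\mathcal N=(Q,\Sigma,\Delta,q_0)$, where $Q$ is a finite set of states, $q_0\in Q$, and $\Delta$ is a set of transitions $(q,\sigma,q',\mathrm{op})$. Such a transition leads from the configuration $(q,s)$ to $(q',\mathrm{op}(s))$ if $s$ has top symbol $\sigma$ and $\mathrm{op}(s)$ is defined. The *configuration graph* consists of the configurations reachable from $(q_0,\bot_n)$, with edges labelled by transitions.

A *run* is a word over $\Delta$ that can be executed from $(q_0,\bot_n)$. We write $\varepsilon$ for the empty run, $\mathrm{len}(x)$ for the length of $x$, and $\preceq$ for the prefix order. The *stack of $x$* is the stack it reaches. The *width* $\mathrm{wd}(x)$ is the number of $(n-1)$-stacks in that stack.

A transition is a *call*, *internal*, or a *return* according as it changes the width by $+1$, $0$ or $-1$. As long as an extension of $x$ stays at width greater than $\mathrm{wd}(x)$, the stack of $x$ remains an initial segment of the current stack.

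### 2.2 Two Classical Results

**Theorem 2.1** [Caucal 2002; Carayol and Wöhrle 2003]. *Given $n$, an $n$-PS and an MSO sentence, one can decide whether the sentence holds in the configuration graph.*

The second result is needed only for the complexity bound. It is the pumping lemma for context-free languages, applied after the usual polynomial translation of pushdown automata into grammars in Chomsky normal form.

**Lemma 2.2** (see [Hopcroft and Ullman 1979]). *If $L$ is accepted by an ordinary pushdown automaton of size $h$, there is $B=2^{h^{O(1)}}$ such that every word of $L$ longer than $B$ can be shortened, within $L$, by at least one and at most $B$ letters.*

## 3. Nested Pushdown Trees

From now on we fix an $n$-PS $\mathcal N$. All constructions are effective in $n$ and $\mathcal N$.

**Definition 3.1** [Kartzow 2013]. The *nested pushdown tree* $\mathrm{NPT}(\mathcal N)$ has the runs of $\mathcal N$ as its elements, and the following relations.

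- For $\delta\in\Delta$, we have $x\vdash^\delta y$ if $y=x\delta$.
- We have $x\curvearrowright y$ if $y=xw$, where $w$ starts with a call, $\mathrm{wd}(y)=\mathrm{wd}(x)$, and $\mathrm{wd}(z)>\mathrm{wd}(x)$ for all $x\prec z\prec y$.

Equivalently, a jump edge leads from the position before a call to the first later position with the same stack.

**Definition 3.2.** For a run $y$, let $p(y)$ be $y$ without its last letter, and let $c(y)$ be the longest prefix of $y$ of smaller width. In both cases the value is $\varepsilon$ if there is no such prefix. Let $o(y)=\varepsilon$ for all $y$. For $f\in\{p,c,o\}$, an *$f$-child* of $x$ is a run $y\neq\varepsilon$ with $f(y)=x$.

**Lemma 3.3.**

1. *$x\vdash^\delta y$ holds iff $y$ ends in $\delta$ and $x=p(y)$. Likewise, $x\curvearrowright y$ holds iff $y$ ends in a return and $x=c(p(y))$.*
2. *If $y$ ends in $\delta$, then*
$$c(y)=c^{e(\delta)}(p(y)),$$
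*where $e(\delta)$ is $0$ for a call, $1$ for an internal transition, and $2$ for a return.*

*Proof.* Only returns need an argument. If $y$ ends in a return, then $c(p(y))$ is the longest proper prefix of $y$ of width at most $\mathrm{wd}(y)$. Its width is exactly $\mathrm{wd}(y)$, because widths change by at most one. This gives (1). It also shows that $y$ and $c(p(y))$ have the same prefixes of width less than $\mathrm{wd}(y)$, which gives (2). ∎

### 3.1 Towards Quantifier Elimination

By Lemma 3.3(1), we may work with $p$ and $c$ instead of the edges. Suppose that a formula mentions both $p(y)$ and $c(y)$. Once the last letter of $y$ is fixed, Lemma 3.3(2) expresses the second through the first. Repeating this step places all terms in $y$ on a chain of bounded length from $\varepsilon$ to $y$, in which each element is a child of the previous one.

To decide whether a suitable chain exists, we look at its first element outside a certain finite set of runs named by terms in the parameters. Such an element is available iff its predecessor on the chain has more suitable children than are named. The number of suitable children depends only on the last letter and the stack of that predecessor.

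## 4. A Counting Lemma for Runs

We first define the unary predicates that quantifier elimination will produce. Let $\mathfrak S$ be the configuration graph of the one-state $n$-PS with all possible transitions over $\Sigma$. Its vertices are the stacks obtainable from $\bot_n$. The operations and the top symbol are definable from its edge labels.

An *outcome* is a pair $(\lambda,s)$ with $\lambda\in\Delta\cup\{\mathsf{start}\}$ and $s\in\mathfrak S$. The outcome of a run consists of its last letter ($\mathsf{start}$ for $\varepsilon$) and its stack. An outcome $v$ determines a configuration. If $\delta$ applies to this configuration, we write $v\delta$ for the resulting outcome. A set of outcomes is a finite tuple of sets of stacks, so MSO over $\mathfrak S$ can quantify over such sets.

**Definition 4.1.** A *test* is the set of all runs whose outcomes lie in a given MSO-definable set. It is presented by the defining formulas.

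Tests are closed under Boolean operations. They include $\{\varepsilon\}$ and the set of runs ending in a given letter. By Theorem 2.1 we can decide whether $\varepsilon$ belongs to a test, since $\bot_n$ is definable as the only stack admitting no pop.

**Lemma 4.2.** *For a test $P$, a function $f\in\{p,c,o\}$ and $k\ge1$, the runs with at least $k$ $f$-children in $P$ form a test, and this test can be computed.*

*Proof.* For $f=p$ we inspect the finitely many transitions. For the other cases we use the familiar description of path counts as a least fixed point.

Given sets $X,Z$ of outcomes, let $\nu(v)\in\mathbb N\cup\{\infty\}$ count the nonempty words that can be executed from $v$, reach an outcome in $Z$ after each letter, and end in $X$. Splitting off the first letter gives
$$\nu(v)=\sum_{\delta:\ v\delta\in Z}\bigl([v\delta\in X]+\nu(v\delta)\bigr),$$
where a bracket is $1$ if its condition holds and $0$ otherwise. Hence the sets $Y_j=\{v:\nu(v)\ge j\}$, for $0\le j\le k$, obey two rules:

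- $Y_0$ contains every outcome;
- $v\in Y_j$ whenever $\sum_{\delta:\,v\delta\in Z}([v\delta\in X]+j_\delta)\ge j$ for some numbers $j_\delta\le k$ with $v\delta\in Y_{j_\delta}$.

They form the least family obeying these rules. Indeed, by induction on $\ell$, the $j$-th set of any such family contains every $v$ for which at least $j$ of the counted words have length at most $\ell$. Thus "$\nu(v)\ge j$" is MSO-definable with parameters $X,Z$.

Let $X_P$ be the set of outcomes defining $P$. Only $\varepsilon$ has $o$-children, and we count those in $P$ by taking $X=X_P$ and leaving $Z$ unrestricted.

For the $c$-children of a run with stack $s$, let $Z$ consist of the outcomes whose stack yields $s$ after one or more applications of $\mathrm{pop}_n$. Let $X$ consist of the outcomes in $X_P$ whose stack yields $s$ after exactly one application. Both sets are MSO-definable from $s$, and $\nu$ counts the $c$-children in $P$ of width greater than $1$. The run $\varepsilon$ has further $c$-children, namely its $o$-children of width $1$. We count these as above and add the two counts, up to the threshold $k$, by a finite disjunction. ∎

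## 5. Spines

We now construct the chains announced in Section 3.1. A word $t\in\{p,c\}^*$ denotes a function on runs, with the rightmost letter applied first.

**Definition 5.1.** A *shape* is a sequence $(f_1,\delta_1),\dots,(f_m,\delta_m)$, where $m\geq 0$, $f_i\in\{p,c,o\}$ and $\delta_i\in\Delta$. A *spine* of this shape is a sequence of runs $y_0,\dots,y_m$ such that $y_0=\varepsilon$ and each further $y_i$ is an $f_i$-child of $y_{i-1}$ ending in $\delta_i$.

Every spine satisfies $y_0\prec y_1\prec\dots\prec y_m$. In particular, its elements are distinct.

**Lemma 5.2.** *Let $T\subseteq\{p,c\}^*$ contain the empty word, and let $\sum_{t\in T}(|t|+1)\le S$ for some $S\in\mathbb N$. Put*
$$U=\{c^a g\,c^b: g\text{ is a factor of a word in }T,\ 0\le a,b\le 3S\}.$$
*One can compute a finite set of shapes, each of length at most $3S$, with the following properties.*

1. *Every run is the last element of a spine of one of these shapes.*
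2. *For each of these shapes and each $t\in T$, one can compute an index $i$ such that $t(y_m)=y_i$ on every spine of that shape.*
3. *On every spine of one of these shapes, if $1\le i\le j\le m$, then $y_i=u(y_j)$ for some $u\in U$.*

*Proof.* We walk from a run $y$ towards $\varepsilon$. At the current run $z$ we carry, for each $t\in T$, a word $t'$ with $t'(z)=t(y)$. Initially $z=y$ and $t'=t$. As soon as a word is empty we drop it, and $t(y)$ is then the current run.

The walk stops at $\varepsilon$. At a run $z$ with last letter $\delta$, it makes the first applicable move below.

- *$o$-move.* No word remains. Go to $o(z)$.
- *$c$-move.* All remaining words end in $c$. Delete these last letters and go to $c(z)$.
- *$p$-move.* Some word ends in $p$. In each word, delete the last letter if it is $p$, and replace it by $c^{e(\delta)}$ if it is $c$. Go to $p(z)$.

By Lemma 3.3(2), the equations $t'(z)=t(y)$ are preserved.

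Each $p$-move deletes a letter $p$, and none is ever created. So there are fewer than $S$ $p$-moves. A word starts with fewer than $S$ letters, gains at most one at each $p$-move, and loses one at each $c$-move. Looking at a word present at the last $c$-move, we see that there are fewer than $2S$ $c$-moves. There is at most one $o$-move, so the walk has at most $3S$ moves. Moreover, each $t'$ is always a prefix of $t$ followed by at most $2S$ letters $c$.

The moves and the rewritten words depend only on the letters $\delta$ read so far. Simulate them on every sequence of at most $3S$ letters, discarding sequences that continue after an $o$-move. Record the moves and letters in reverse order. These records are our shapes, and reversing the walk from $y$ proves (1).

Conversely, on any spine of such a shape, the walk from $y_m$ visits exactly $y_m,\dots,y_0$, by induction on the number of moves. Thus the shape determines where each word is dropped. A word that is never dropped has value $t'(\varepsilon)=y_0$. This proves (2).

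For (3), note that there is no $o$-move between $y_j$ and $y_i$, since $y_i\ne\varepsilon$. If there is no $p$-move either, take $u=c^{j-i}$. Otherwise, choose an occurrence of $p$ deleted by the last of these $p$-moves. At $y_j$, the suffix starting with this occurrence has the form $pg\,c^b$, where $pg$ is a factor of a word in $T$ and $b\le2S$. The intervening moves rewrite $g\,c^b$ to the empty word and preserve its value. The last $p$-move therefore arrives at $pg\,c^b(y_j)$. Only $c$-moves follow, so $y_i=c^a pg\,c^b(y_j)$ with $a\le 3S$. ∎

## 6. Quantifier Elimination

A *term* is the constant $\varepsilon$ or an expression $t(x)$, where $t\in\{p,c\}^*$ and $x$ is a variable. A *basic formula* is a Boolean combination of equations between terms and statements that a term belongs to a test.

For a basic formula $\varphi$, let $T(\varphi)$ consist of the empty word and the words of its terms. The *weight* of $\varphi$ is $\sum_{t\in T(\varphi)}(|t|+1)$. We first bring basic formulas into a normal form.

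**Lemma 6.1.** *Let $\varphi(\bar x,y)$ be basic of weight at most $S$, and put $T=T(\varphi)$. Then $\varphi$ is effectively equivalent to a finite disjunction of formulas*
$$\alpha(\bar x)\wedge\exists y_0\dots y_m\Bigl(y_0=\varepsilon\wedge y_m=y\wedge\bigwedge_{i=1}^m\bigl(f_i(y_i)=y_{i-1}\wedge y_i\in P_i\wedge E_i(\bar x,y_i)\bigr)\Bigr)\tag{$*$}$$
*with the following properties.*

1. *$\alpha$ is basic with $T(\alpha)\subseteq T$. Each $E_i$ is a conjunction of literals $y_i=t(x)$ and $y_i\ne t(x)$, with $t\in T$ and $x$ in $\bar x$.*
2. *For some shape $(f_i,\delta_i)_{1\le i\le m}$ from Lemma 5.2, each $P_i$ is a test all of whose runs end in $\delta_i$.*
3. *For $1\le i<m$, every run in $P_i$ has an $f_{i+1}$-child in $P_{i+1}$.*

*Proof.* By Lemma 5.2(1), we can take a disjunction over the shapes and quantify over a spine ending in $y$. Replace each $t(y)$ by the corresponding $y_i$, and replace $\varepsilon$ by $y_0$. An equation $y_i=y_j$ is true iff $i=j$.

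Pass to disjunctive normal form. In each disjunct, collect the literals involving none of $y_1,\dots,y_m$ in $\alpha$, writing $\varepsilon$ for $y_0$ again. Collect the tests on $y_i$, including its last letter, in $P_i$, and the other literals on $y_i$ in $E_i$. This gives (1) and (2).

Finally, for $i=m-1,\dots,1$, remove from $P_i$ the runs with no $f_{i+1}$-child in $P_{i+1}$. This loses no solution, and $P_i$ remains a test by Lemma 4.2. ∎

**Proposition 6.2.** *If $\varphi(\bar x,y)$ is basic of weight at most $S$, then $\exists y\,\varphi$ is effectively equivalent to a basic formula of weight $O(S^6)$.*

*Proof.* Consider one disjunct $(*)$. Since $\alpha$ is basic, we only have to express that a solution $y_0,\dots,y_m$ exists, with $y_m$ arbitrary. Let $A$ be the set of values of the finitely many terms
$$\varepsilon\quad\text{and}\quad ut(x)\qquad(u\in U,\ t\in T,\ x\text{ in }\bar x).$$
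On every spine of the given shape, Lemma 5.2(3) yields:
$$\text{if }y_{k+1}\notin A,\text{ then }y_j\ne t(x)\text{ for all }j>k,\ t\in T,\ x\text{ in }\bar x.\tag{$\dagger$}$$

We claim that a solution exists iff there are $k\le m$ and $y_0,\dots,y_k\in A$ such that

- (a) $y_0=\varepsilon$ and the conjuncts of $(*)$ with $i\le k$ hold;
- (b) $E_{k+1},\dots,E_m$ contain only inequations; and
- (c) if $k<m$, then $y_k$ has an $f_{k+1}$-child in $P_{k+1}\setminus A$.

Given a solution, let $y_0,\dots,y_k$ be its longest initial segment inside $A$. Then (a) and (c) hold, and (b) follows from $(\dagger)$. Conversely, assume (a)–(c). If $k=m$, we already have a solution. Otherwise choose $y_{k+1}$ by (c) and complete the spine within the tests $P_i$ by Lemma 6.1(3). The remaining conditions $E_i$ hold by (b) and $(\dagger)$. This proves the claim.

The choice of $k$ and of $y_0,\dots,y_k\in A$ is a finite disjunction over terms. Condition (a) is then basic, with $o(y_i)$ written as $\varepsilon$, and (b) is a fixed truth value. For $k<m$, condition (c) says that, for some $j$,

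> exactly $j$ elements of $A$ are $f_{k+1}$-children of $y_k$ in $P_{k+1}$, and $y_k$ has at least $j+1$ such children altogether.

Here $j$ is bounded by the number of terms naming $A$. The first half is basic, since equations express which of these terms coincide. The second half is a test on $y_k$, by Lemma 4.2.

In all disjuncts, every word used has the form $ut$, $put$ or $cut$, with $u\in U$ and $t\in T$. There are $O(S^5)$ such words, each of length $O(S)$. ∎

## 7. FO Model Checking Algorithm for Nested Pushdown Trees

**Theorem 7.1.** *Given $n\geq1$, an $n$-PS $\mathcal N$ and an FO sentence $\varphi$, one can decide whether $\mathrm{NPT}(\mathcal N)\models\varphi$.*

*Proof.* The algorithm has three steps.

1. Put $\varphi$ in prenex form, and turn its matrix into a basic formula by Lemma 3.3(1).
2. Eliminate the quantifiers from the inside out by Proposition 6.2, reading $\forall$ as $\neg\exists\neg$.
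3. Evaluate the resulting Boolean combination of statements $\varepsilon\in P$ by Theorem 2.1. ∎

### 7.1 Complexity on Level 1

For the rest of this section let $n=1$. We show that the normal form $(*)$ has short solutions.

A test has *depth $D$* if membership depends only on the last letter of the run and the top $D$ symbols of its stack (the whole stack, if it is shorter). Boolean operations preserve depth. The operation of Lemma 4.2 raises it by at most one. For $p$, this is because a transition removes at most one symbol. For $c$, the continuation from a nonempty run to a child reads only the top symbol of the old stack and leaves that stack intact. For $o$, the resulting test is $\emptyset$ or $\{\varepsilon\}$.

For a run $x$, a function $f\in\{c,o\}$, a transition $\delta$ and a symbol $\sigma$, consider the language
$$\{w: xw\text{ is an }f\text{-child of }x\text{ with last letter }\delta\text{ and top symbol }\sigma\}.$$
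A pushdown automaton of size polynomial in $|\mathcal N|$ accepts it by simulating $\mathcal N$ from the state and top symbol of $x$. So Lemma 2.2 provides one constant $B=2^{|\mathcal N|^{O(1)}}$ for all these languages. If $f=c$, all the runs $xw$ given by one language have the same outcome: their stack is that of $x$ followed by $\sigma$, or just $\bot$ if $\sigma=\bot$.

**Lemma 7.2.** *Let $P$ be a test of depth $D$, and let $y\in P$ be an $f$-child of $x$ with $\mathrm{len}(y)>\mathrm{len}(x)+(D+1)B$. Then $x$ has an $f$-child in $P$ that is shorter than $y$ by at least one and at most $B$ letters.*

*Proof.* The case $f=p$ cannot occur. For $f=c$, apply Lemma 2.2, which preserves the outcome.

For $f=o$, cut $y$ at $c^D(y)\preceq\dots\preceq c(y)$ into $D+1$ factors. One of them is longer than $B$. If it is among the last $D$, shorten it as in the case $f=c$; the outcome of $y$ does not change. Otherwise shorten $z=c^D(y)$, keeping its last letter and top symbol. Since $z\ne\varepsilon$, the rest of $y$ stays above the stack of $z$ and leaves $D$ new symbols on it. So the rest can also be executed after the shortened run, and the result lies in $P$. ∎

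**Lemma 7.3.** *Let $\varphi(\bar x,y)$ be basic, with weight at most $S$ and tests of depth $S$. Put $K=3S(4S+1)B$. If the runs $\bar x$ have length at most $C$ and $\varphi(\bar x,y)$ holds for some $y$, then it holds for some $y$ of length at most $C+K$.*

*Proof.* Take a solution $y_0,\dots,y_m$ of a disjunct $(*)$. Since $m\le3S$, the tests $P_i$ have depth $4S$. Put $G=(4S+1)B$.

If $\mathrm{len}(y_m)\le C$, we are done. Otherwise let $k$ be least with $\mathrm{len}(y_k)>C$. Every value $t(x)$ has length at most $C$. Hence $E_k,\dots,E_m$ contain only inequations, and all runs longer than $C$ satisfy them.

Apply Lemma 7.2 to $y_k$ until $C<\mathrm{len}(y_k)\le C+G$. Then, for $i=k+1,\dots,m$, replace $y_i$ by a shortest $f_i$-child in $P_i$ of the new $y_{i-1}$. Such a child exists by Lemma 6.1(3), and it adds at most $G$ letters by Lemma 7.2. The new solution has $\mathrm{len}(y_m)\le C+mG\le C+K$. ∎

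**Theorem 7.4.** *Given a $1$-PS $\mathcal N$ and an FO sentence $\varphi$, an alternating Turing machine can decide whether $\mathrm{NPT}(\mathcal N)\models\varphi$ in time $2^{2^{O(|\varphi|)}+|\mathcal N|^{O(1)}}$ with at most $|\varphi|$ alternations. In particular, the problem is in 2-EXPSPACE.*

*Proof.* Write $\varphi$ in prenex form $Q_1x_1\dots Q_rx_r\,\psi$, with $r\le|\varphi|$. The basic formula for $\psi$ has weight at most $6$ and tests of depth $0$. If $S$ bounds weight and depth before an elimination, then afterwards the weight is $O(S^6)$ and the depth is at most $4S$. So a single number $S=2^{2^{O(|\varphi|)}}$ bounds both throughout the algorithm of Theorem 7.1.

Let $K$ be as in Lemma 7.3 for this $S$. For $i=1,\dots,r$, apply that lemma to the basic equivalent of $Q_{i+1}x_{i+1}\dots Q_rx_r\,\psi$, negated if $Q_i=\forall$. It shows that restricting each $x_i$ to runs of length at most $iK$ preserves the truth value of $\varphi$.

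The machine does not carry out the elimination. It computes $K$, chooses runs within these bounds existentially or universally as the prefix prescribes, and evaluates $\psi$ directly. This takes time polynomial in $K+|\varphi|+|\mathcal N|$. Enumerating the choices deterministically needs space polynomial in the same quantity. ∎

## 8. Conclusion

First-order model checking is decidable on every level of the nested pushdown tree hierarchy. The jump edges are handled by the identity $c(y)=c^{e(\delta)}(p(y))$, which holds because calls and returns are well nested. The inner structure of the stacks matters only for defining and evaluating tests.

On level 1 the argument gives the known doubly exponential bound. We claim no elementary bound for $n\ge2$. Our proof also does not cover the variants suggested by Kartzow [2013] in which operations of lower levels have jump edges too.
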